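# Sharp limits on the efficiency gain from multivariate modelling in stepped wedge designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis-Plourde, Taljaard and Li proved that a multivariate linear mixed model estimates each endpoint-specific effect in a stepped wedge trial at least as precisely as a univariate model. They assumed equal cluster sizes, exchangeable random effects and common intracluster correlation coefficients (ICCs) across endpoints. We remove these restrictions and determine how large the improvement can be. We find the exact range of the multivariate variance, and show that the largest ratio of univariate to multivariate variance is the reciprocal of a univariate maximin efficiency. In the standard design with $T$ periods and equal cluster sizes, this largest ratio is $2T/(T+1)$ under nested exchangeable correlation, for any number of endpoints. If correlations may decay exponentially, it is unchanged for $T\le5$, strictly larger for $T\ge6$, and equal to $\sqrt{T/6}+1/2+O(T^{-1/2})$. Over all allocations of equally sized clusters, the sharp bound is $T/2$. We also give sharp results for unequal cluster sizes. Finally, joint modelling cannot lower the calculated power of the intersection-union test when the separate analyses have power at least one half, and this threshold is best possible.

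## 1 Introduction

In a stepped wedge cluster randomized trial (SW-CRT), clusters move from control to intervention at randomly assigned times. Planning such a trial requires a model for the correlation of outcomes within and between periods. Common choices are the nested exchangeable model [1, 2] and the exponential decay model [3]. With several primary outcomes, investigators must also decide whether to fit one multivariate linear mixed model (MLMM) or a separate model for each endpoint.

For parallel-arm trials with equal cluster sizes, the two analyses are equally efficient for an endpoint-specific effect [4]. Davis-Plourde et al. [5] showed that stepped wedge designs behave differently. Their Theorems 1 and 3 state that the MLMM variance never exceeds the univariate variance, and give a sufficient condition for equality. These theorems assume equal cluster sizes, exchangeable random effects and common ICCs across endpoints. They do not say how large the gain can be. They also concern one endpoint at a time, so they do not order the powers of the intersection-union test (IU-test) for co-primary endpoints. Wang et al. [6] recently derived variances and optimal designs for a bivariate version of the model in cost-effectiveness trials.

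The direction of the variance inequality is a consequence of the Gauss–Markov theorem. It is familiar from seemingly unrelated regressions with error components [7] and from multivariate meta-analysis, where Copas et al. [8] related the gain to differences among study covariance matrices. Related models appear in the analysis of covariance [9]. We do not claim that inequality as new. To our knowledge, the exact range of the gain, its maximin characterization and the resulting constants have not been obtained before. Our power comparison applies a recent inequality of Fogarty [10]; what we add is its use for this problem and the sharpness of its threshold within the model of [5].

Section 2 introduces the model, and Section 3 states the results. Section 4 applies them to the trial considered in [5], Section 5 tabulates the bounds, and Section 6 discusses limitations. All proofs are in the appendices.

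## 2 Modelling Multivariate Outcomes under General Correlation Structures

Consider $I$ clusters, $T$ periods and $L$ endpoints, all measured on each of the $N_{ij}$ subjects in cluster $i$ and period $j$. Let $X_i=(X_{i1},\dots,X_{iT})^\top$ contain the intervention indicators, and suppose the $X_i$ are not all equal. Let $Y^{(l)}\in\mathbb R^{IT}$ contain the cluster-period means of endpoint $l$. We assume
$$
\mathbb E\,Y^{(l)}_{ij}=\beta_{jl}+X_{ij}\delta_l,\qquad
\operatorname{cov}(Y^{(l)},Y^{(l')})=\sum_{k=1}^K(\Sigma_k)_{ll'}R_k. \tag{1}
$$
The $R_k$ are known positive semidefinite matrices, at least one of which is positive definite. The $\Sigma_k$ are arbitrary positive definite $L\times L$ matrices, with diagonal entries $\sigma_{kl}^2$. These diagonal entries determine the endpoint-specific ICCs.

The components of main interest are
$$
E=\operatorname{diag}(1/N_{ij}),\qquad Q_r=\mathbf I_I\otimes\big(r^{|j-j'|}\big)_{j,j'=1}^T\quad(0\le r\le1),
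$$
where $Q_0$ is the identity. They give the following models.

- The cross-sectional model of [5] pairs the residual, cluster-period and cluster covariances $\Sigma_\epsilon,\Sigma_s,\Sigma_b$ with $E,Q_0,Q_1$.
- A closed cohort of size $N$ adds the subject-level covariance $\Sigma_\gamma/N$ to the coefficient of $Q_1$.
- Components $Q_r$ with $0<r<1$ give exponential decay. Several rates may be present, weighted differently for each endpoint.

In these models, deviations of subjects from their cluster-period means have expectation zero and are uncorrelated with all the means. Hence nothing is lost by applying generalized least squares (GLS) to the means. As in the theorems of [5], the covariance parameters are treated as known.

Write $Z$ for the design matrix of one endpoint and $c$ for the vector that selects its intervention effect. The weights giving an unbiased univariate estimator form the set
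$$
\mathcal W=\{w:Z^\top w=c\}=\Big\{w:\ \textstyle\sum_iw_i=0,\ \sum_iw_i^\top X_i=1\Big\},
$$
where $w_i\in\mathbb R^T$ is the block for cluster $i$. For positive semidefinite $R$, put
$$
\phi(R)=\min_{w\in\mathcal W}w^\top Rw .
$$

Let $\Omega$ be the covariance matrix of the joint GLS estimator of $\delta=(\delta_1,\dots,\delta_L)^\top$. Let $\Omega^{\rm sep}$ be the true covariance matrix of the $L$ separate GLS estimators. Their diagonal entries are $v_l$ and $v_l^{\rm sep}=\phi(\sum_k\sigma_{kl}^2R_k)$. The **gain** for endpoint $l$ is $g_l=v_l^{\rm sep}/v_l$. We also define
$$
F=\sum_k\phi(R_k)\Sigma_k,\qquad F_l=F_{ll}=\sum_k\sigma_{kl}^2\,\phi(R_k).
$$
Like $v_l^{\rm sep}$, the quantity $F_l$ depends only on the variance components of endpoint $l$.

## 3 Design Considerations: Efficiency and Power of the Joint Analysis

### 3.1 Range of the Variance under Arbitrary ICCs

Our first result locates the MLMM variance between two univariate quantities (proof in Appendix A). We write $\preceq$ for the positive semidefinite order.

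**Theorem 1.** *Under model (1), the following hold.*

*(a) $F\preceq\Omega\preceq\Omega^{\rm sep}$. If $w^{(l)}$ is the separate GLS weight vector for endpoint $l$, then $v_l=v_l^{\rm sep}$ if and only if $\operatorname{cov}(Y^{(l')},Y^{(l)})w^{(l)}$ lies in the column space of $Z$ for every $l'$.*

*(b) Fix the diagonals of all the $\Sigma_k$ and let their other entries vary. If $L\ge K$, the set of values of $v_l$ is exactly $(F_l,v_l^{\rm sep}]$, or a single point if $F_l=v_l^{\rm sep}$. If $L=2$ and $K$ is arbitrary, the infimum of $v_l$ is the least of the $2^K$ minimum variances obtained by setting the correlation in each $\Sigma_k$ to $\pm1$.*

*(c) Suppose that, under each $\Sigma_k$, the multiple correlation of endpoint $l$ with the other endpoints is at most $\varrho<1$. Then*
$$
v_l\ge(1-\varrho^2)v_l^{\rm sep}+\varrho^2F_l .
$$
*For given $\varrho$ and given variance components of endpoint $l$, the right side is the infimum of $v_l$ when $L\ge K+1$.*

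The upper bound and equality criterion in (a) are classical least squares theory. The lower bound is a form of the superadditivity of shorted operators [11]. Parts (b) and (c) show that it is exactly the limit of what additional endpoints can achieve. At best, they separate the random effects of endpoint $l$, so that each can receive its own optimal weights.

For a list $\mathcal R=(R_1,\dots,R_K)$, let $G(\mathcal R)$ be the supremum of $g_l$ over all $L$ and all $\Sigma_1,\dots,\Sigma_K$. It is the value of a convex problem involving one endpoint only (proof in Appendix B).

**Theorem 2.** *With the convention $\min\emptyset=\infty$,*
$$
G(\mathcal R)=\min\big\{g:\ \text{some }w\in\mathcal W\text{ has }w^\top R_kw\le g\,\phi(R_k)\text{ for all }k\big\}. \tag{2}
$$
*The supremum is unchanged if $L$ is fixed at any value $L\ge K$.*

Thus $1/G(\mathcal R)$ is the best efficiency that a single choice of univariate weights can guarantee against all the components. This is a maximin efficiency in the sense of Gastwirth [12]. Theorems 1 and 2 hold for any full-rank $Z$ and any $c\neq0$, so they also cover incomplete designs and effects that depend on exposure time.

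### 3.2 Nested Exchangeable Correlation and Closed-Cohort Designs

Put $x_i=X_i-I^{-1}\sum_{i'}X_{i'}$, and define $a$ and $b$ by
$$
a+b=\sum_i|x_i|^2,\qquad b=\frac1T\sum_i(\mathbf 1^\top x_i)^2 .
$$
With equal cluster-period sizes $N$, let
$$
A=\Sigma_s+\Sigma_\epsilon/N,\qquad B=A+T(\Sigma_b+\Sigma_\gamma/N),
$$
where $\Sigma_\gamma=0$ in a cross-sectional design. The covariance formulas of [5, Sections 3.1 and 3.5] then read
$$
\Omega=(aA^{-1}+bB^{-1})^{-1}. \tag{3}
$$

A **stepped wedge allocation** has $X_{i1}=0$, $X_{iT}=1$ and $X_{ij}$ nondecreasing in $j$, with at least two distinct sequences. It has $T\ge3$ and $a,b>0$. The **standard design** assigns equally many clusters to each of the $T-1$ sequences. We write $G^{\rm exch}=G(E,Q_0,Q_1)$. The next theorem is proved in Appendix C.

**Theorem 3.** *Suppose $a,b>0$. In (a) and (b), cluster-period sizes are equal, and the design may be cross-sectional or closed-cohort.*

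*(a) For arbitrary ICCs,*
$$
v_l^{\rm sep}-v_l=ab\,\kappa^\top(bA+aB)^{-1}\kappa,\qquad
\kappa=\frac{(B_{ll}A-A_{ll}B)e_l}{bA_{ll}+aB_{ll}},
$$
*where $e_l$ is the $l$th coordinate vector. In particular, $g_l=1$ if and only if $B_{ll}A_{l'l}=A_{ll}B_{l'l}$ for all $l'$.*

*(b) Fix $L\ge2$ and the variance components of endpoint $l$, and put $\zeta=A_{ll}/B_{ll}$. As the remaining parameters vary, $g_l$ takes exactly the values*
$$
1\le g_l<\frac{a+b}{a+b\zeta}.
$$
*Hence $G^{\rm exch}=1+b/a$, which equals $2T/(T+1)$ in the standard design.*

*(c) In the standard design, let each sequence have the same list of cluster sizes $N_i$, constant over periods. Write $\bar N$ for their mean and $M$ for the ratio of the largest to the smallest. Then*
$$
G^{\rm exch}=\frac{2T}{T+1}\max_{0\le p\le1}\Big\{\frac1I\sum_i\frac{N_i}{(1-p)N_i+p\bar N}\Big\}^{-1}
\le\frac{2T}{T+1}\cdot\frac{(1+\sqrt M)^2}{4\sqrt M}.
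$$
*Equality holds if a fraction $1/(1+\sqrt M)$ of the clusters has the largest size and the rest have the smallest.*

Under common ICCs, the condition in (a) becomes $\tau_2\lambda_3=\tau_3\lambda_2$ in the cross-sectional notation of [5]. The sufficient condition given there is therefore also necessary when $L\ge2$.

For $L=2$, the extremal models in (b) can be chosen with common ICCs. The bound is thus sharp already under the hypotheses of [5]. It says that, in the standard design with equal sizes, no number of endpoints can halve the variance. The expression in braces in (c) is the known relative efficiency of unequal versus equal cluster sizes [13].

### 3.3 Decaying Correlations

Let $G^{\rm dec}$ be the supremum of $G(\mathcal R)$ over all finite lists consisting of $E$ and matrices $Q_r$, $0\le r\le1$. This allows any number of endpoints and any mixture of decay rates.

Let $D$ be the $(T-1)\times T$ difference matrix, $(Dx)_j=x_{j+1}-x_j$, and put
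$$
\Delta=DD^\top,\qquad t_0=\sum_i|x_i|^2,\qquad t_1=\sum_i|Dx_i|^2 .
$$
Let $\mathcal W_0$ consist of those $w\in\mathcal W$ with $\mathbf 1^\top w_i=0$ for every $i$. For such $w$ we have $w_i=D^\top y_i$, where $y_{ij}=\sum_{m>j}w_{im}$. Define
$$
q_E(w)=\frac{w^\top Ew}{\phi(E)},\qquad q_0(w)=t_0|w|^2,\qquad q_1(w)=t_1\sum_i|y_i|^2 .
$$
The continuum of decay rates reduces to its two limits, independent noise and a random walk (proof in Appendix D).

**Theorem 4.** *Consider any stepped wedge allocation.*

*(a) For arbitrary sizes $N_{ij}$,*
$$
G^{\rm dec}=\min_{w\in\mathcal W_0}\max\{q_E(w),q_0(w),q_1(w)\}.
$$
*This value is approached with three endpoints, and with two if the sizes are equal.*

*(b) With equal sizes, $G^{\rm dec}=\max_{0\le p\le1}\psi(p)$, where*
$$
\psi(p)^{-1}=\sum_i(Dx_i)^\top\{(1-p)t_0\Delta+p\,t_1\mathbf I\}^{-1}(Dx_i).
$$
*Moreover, $G^{\rm exch}\le G^{\rm dec}\le T/2$. Both inequalities are equalities when only the first and last sequences are used.*

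*(c) In the standard design with equal sizes,*
$$
G^{\rm dec}=\sup_{\theta>0}\frac{T(T-2)}{(6+T\theta)h(\theta)}, \tag{4}
$$
*where, writing $\theta=2\cosh u-2$ with $u>0$,*
$$
h(\theta)=\frac{T\coth(Tu)-\coth u}{2\sinh u}-\frac{T-\tanh(Tu/2)\coth(u/2)}{(T-1)\theta}. \tag{5}
$$
*We have $G^{\rm dec}=2T/(T+1)$ for $T\le5$ and $G^{\rm dec}>2T/(T+1)$ for $T\ge6$. As $T\to\infty$,*
$$
G^{\rm dec}=\sqrt{T/6}+\tfrac12+O(T^{-1/2}).
$$

The correlation structure therefore changes the order of the possible benefit. In long standard designs the gain is bounded under exchangeability, but under decay it can grow like $\sqrt T$.

### 3.4 Power of the Intersection-Union Test

The IU-test succeeds only if every endpoint is significant. Fix a critical value $c_\alpha\ge0$ and degrees of freedom $\nu\in\{1,2,\dots,\infty\}$. For an estimator with covariance matrix $\Gamma$, the noncentral multivariate $t$ power formula is
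$$
\pi(\Gamma)=\Pr\big(\delta_l+\xi_l>c_\alpha\Gamma_{ll}^{1/2}S_\nu\ \text{ for all }l\big).
$$
Here $\xi\sim\mathcal N(0,\Gamma)$ is independent of $S_\nu\ge0$, with $\nu S_\nu^2\sim\chi_\nu^2$ and $S_\infty=1$. We use the same $c_\alpha$ and $\nu$ for both analyses. Joint modelling changes the correlations between the test statistics, so smaller marginal variances do not settle the comparison. The next theorem does (proof in Appendix E).

**Theorem 5.** *(a) Under model (1), if $\pi(\Omega^{\rm sep})\ge1/2$, then*
$$
\pi(\Omega^{\rm sep})\le\pi(\Omega)\le\pi(F).
$$

*(b) The constant $1/2$ cannot be lowered uniformly in $L$. Fix $\varepsilon>0$, $c_\alpha\ge0$, $\nu=\infty$ and any stepped wedge allocation with equal sizes. There are a number of endpoints, a nested exchangeable model with common ICCs, and positive effects for which*
$$
\pi(\Omega^{\rm sep})>\tfrac12-\varepsilon\qquad\text{and}\qquad\pi(\Omega)<\varepsilon .
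$$

At the usual targets of 80% or 90%, a design that is adequate for the separate analyses is therefore adequate for the joint analysis. The example in (b) uses a very large $L$ and serves only to identify the threshold.

## 4 Application to a Data Example

Davis-Plourde et al. [5] used the IP-SDM study of shared decision-making in home care to plan a standard design with $T=5$ and $N=12$. Their within-period and between-period ICCs $(\rho_0,\rho_1)$ were $(0.006,0.00002)$ for social isolation and $(0.029,0.0068)$ for emotional reactions. In this design $b/(a+b)=0.4$ and
$$
\zeta=\frac{1+(N-1)\rho_0-N\rho_1}{1+(N-1)\rho_0+(T-1)N\rho_1}.
$$
The two values of $\zeta$ are $0.9989$ and $0.752$.

By Theorem 3(b), joint modelling reduces the two variances by less than 0.05% and 10%, respectively. This holds for every value of the between-endpoint ICCs, and after adding any number of further endpoints. If the multiple correlation at each level is at most $0.6$, Theorem 1(c) lowers the second bound to 3.6%. None of these calculations requires an estimate of a between-endpoint ICC.

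## 5 Numerical Values of the Bounds

Table 1 evaluates Theorems 3 and 4 for equal cluster-period sizes. The second row comes from maximizing (4) numerically. The table is not used in any proof.

**Table 1.** Supremum of the univariate-to-multivariate variance ratio, to two decimals.

| Periods $T$ | 3 | 4 | 5 | 10 | 12 | 20 | 50 |
|---|---|---|---|---|---|---|---|
| Standard design, exchangeable | 1.50 | 1.60 | 1.67 | 1.82 | 1.85 | 1.90 | 1.96 |
| Standard design, decay allowed | 1.50 | 1.60 | 1.67 | 1.92 | 2.02 | 2.39 | 3.42 |
| Any allocation, decay allowed | 1.50 | 2.00 | 2.50 | 5.00 | 6.00 | 10.00 | 25.00 |

## 6 Discussion

We have replaced the variance inequality of [5] by an exact range, valid for endpoint-specific ICCs, unequal cluster sizes and decaying correlations. The suprema are approached as the between-endpoint covariance matrices become singular. For more moderate dependence, Theorem 1(c) limits the proportional variance reduction to $\varrho^2\{1-1/G(\mathcal R)\}$.

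Our results concern the known-covariance variances and power formulas used at the design stage. They do not account for estimation of the variance components, which may offset a small gain in a trial with few clusters. Theorem 5 also does not cover the use of different degrees of freedom in the two analyses. Finally, we have assumed that all endpoints are measured on the same subjects; endpoint-specific missingness is a further source of gain that these bounds do not address.

## Appendix A: Proof of Theorem 1

A linear unbiased estimator of $\eta^\top\delta$ has the form $\sum_lu_l^\top Y^{(l)}$, where $U=(u_1,\dots,u_L)$ satisfies $Z^\top U=c\eta^\top$. Call such a matrix $U$ feasible. By the Gauss–Markov theorem,
$$
\eta^\top\Omega\eta=\min_{U\ \rm feasible}\ \sum_k\operatorname{tr}(U^\top R_kU\Sigma_k). \tag{6}
$$
For $s\in\mathbb R^L$ we have $Z^\top Us=(\eta^\top s)c$, so $(Us)^\top R_k(Us)\ge(\eta^\top s)^2\phi(R_k)$. That is,
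$$
U^\top R_kU\succeq\phi(R_k)\eta\eta^\top. \tag{7}
$$
Let $w_k^*\in\mathcal W$ attain $\phi(R_k)$.

**Part (a).** Inserting (7) into (6) gives $\Omega\succeq F$. The separate estimators give a feasible $U$, so $\Omega\preceq\Omega^{\rm sep}$. An unbiased linear estimator has minimum variance exactly when it is uncorrelated with every linear unbiased estimator of zero. The latter are the sums $\sum_{l'}u_{l'}^\top Y^{(l')}$ with all $Z^\top u_{l'}=0$. This gives the equality criterion.

**Part (b).** Suppose $L\ge K$. Give independent uniform random signs to the entries of the $L\times K$ matrix $(\sigma_{kl})$. The expected squared determinant of its top $K\times K$ block is the permanent of the corresponding block of $(\sigma_{kl}^2)$, which is positive. Some choice of signs therefore gives linearly independent columns $s_1,\dots,s_K$.

Choose $m_k\in\mathbb R^L$ with $m_k^\top s_{k'}=\mathbb I\{k=k'\}$. For $0\le t<1$, set
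$$
\Sigma_k(t)=t\,s_ks_k^\top+(1-t)\operatorname{diag}(\sigma_{k1}^2,\dots,\sigma_{kL}^2).
$$
These matrices are positive definite and have the prescribed diagonals. Fix $w\in\mathcal W$ and put
$$
U=w\,e_l^\top+\sum_k(e_l^\top s_k)(w_k^*-w)m_k^\top .
$$
This matrix is feasible for $\eta=e_l$, and $Us_k=(e_l^\top s_k)w_k^*$. Its objective in (6) is $tF_l+O(1-t)$, so $v_l\to F_l$ as $t\uparrow1$. At $t=0$ we have $v_l=v_l^{\rm sep}$. By continuity, all intermediate values occur.

Now suppose $v_l=F_l$ for some positive definite $\Sigma_k$, and let $U$ attain (6). Each positive semidefinite matrix $U^\top R_kU-\phi(R_k)e_le_l^\top$ has zero trace against $\Sigma_k$, and so vanishes. Then $u_l\in\mathcal W$ attains every $\phi(R_k)$, which forces $v_l^{\rm sep}=F_l$.

For $L=2$, regard the right side of (6) as a function of the $K$ correlations on $[-1,1]^K$. It is a minimum of affine functions, hence concave and upper semicontinuous. Concavity bounds it below by its least vertex value. Upper semicontinuity shows that this value is approached from the interior.

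**Part (c).** The residual variance of coordinate $l$ under $\Sigma_k$, given the other coordinates, is $1/(\Sigma_k^{-1})_{ll}$. The hypothesis is therefore equivalent to
$$
\widetilde\Sigma_k=\Sigma_k-(1-\varrho^2)\sigma_{kl}^2e_le_l^\top\succeq0\quad\text{for all }k.
$$
Split (6) accordingly, with $\eta=e_l$. By (7), the terms containing $\widetilde\Sigma_k$ sum to at least $\varrho^2F_l$. Since $u_l\in\mathcal W$, the remaining terms sum to at least $(1-\varrho^2)v_l^{\rm sep}$.

For sharpness take $l=1$, $s_k=\varrho\sigma_{k1}e_1+e_{k+1}$ and
$$
\Sigma_k=s_ks_k^\top+(1-\varrho^2)\sigma_{k1}^2e_1e_1^\top+\varepsilon(\mathbf I-e_1e_1^\top).
$$
These matrices are positive definite and satisfy the hypothesis. Choose $u_1=w^{(1)}$ and $u_{k+1}=\varrho\sigma_{k1}(w_k^*-w^{(1)})$, with all other columns zero. Then $U$ is feasible and $Us_k=\varrho\sigma_{k1}w_k^*$. Its objective tends to $\varrho^2F_1+(1-\varrho^2)v_1^{\rm sep}$ as $\varepsilon\downarrow0$. ∎

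## Appendix B: Proof of Theorem 2

By Theorem 1(a) and (b),
$$
G(\mathcal R)=\sup_{s_1,\dots,s_K>0}\frac{\phi(\sum_ks_kR_k)}{\sum_ks_k\phi(R_k)}, \tag{8}
$$
and any fixed $L\ge K$ gives the same supremum. If $w$ and $g$ satisfy the inequalities in (2), then $\phi(\sum_k s_kR_k)\le g\sum_k s_k\phi(R_k)$. Hence $G(\mathcal R)\le g$.

Conversely, suppose $G=G(\mathcal R)$ is finite, and define
$$
\mathcal C=\{z\in\mathbb R^K:\ \text{some }w\in\mathcal W\text{ has }w^\top R_kw\le z_k\text{ for all }k\}.
$$
This set is convex and is preserved by increasing any coordinate. It is closed, because one $R_k$ is positive definite and so the relevant vectors $w$ stay bounded.

If $(G\phi(R_k))_k\notin\mathcal C$, strict separation gives a vector $s$, necessarily nonnegative, with
$$
G\sum_ks_k\phi(R_k)<\inf_{z\in\mathcal C}s^\top z=\phi\Big(\sum_ks_kR_k\Big).
$$
The inequality persists when every $s_k$ is increased slightly, contradicting (8). Thus $g=G$ is feasible in (2). ∎

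## Appendix C: Proof of Theorem 3

Every $w\in\mathcal W$ satisfies $\sum_iw_i^\top x_i=1$. Let $C$ be positive definite, and let $\omega_i>0$ satisfy $\sum_i\omega_ix_i=0$. The Cauchy–Schwarz inequality gives
$$
\min_{w\in\mathcal W}\sum_i\frac{w_i^\top Cw_i}{\omega_i}=\Big(\sum_i\omega_i\,x_i^\top C^{-1}x_i\Big)^{-1}, \tag{9}
$$
with equality at $w_i\propto\omega_iC^{-1}x_i$. For $C=\mathbf I$, the same formula holds over $\mathcal W_0$ after each $x_i$ is centered across periods. In particular, $\phi(Q_0)=1/(a+b)$. Since $a>0$, the set $\mathcal W_0$ is nonempty and $\phi(Q_1)=0$.

**Part (a).** Put $P_1=A/a$ and $P_2=B/b$. By (3),
$$
v_l=\min_{z\in\mathbb R^L}\{(e_l-z)^\top P_1(e_l-z)+z^\top P_2z\}.
$$
Restricting $z$ to multiples of $e_l$ gives $v_l^{\rm sep}$, attained at $z_0=bA_{ll}e_l/(bA_{ll}+aB_{ll})$. The gradient at $z_0$ is $-2\kappa$. Completing the square gives
$$
v_l^{\rm sep}-v_l=\kappa^\top(P_1+P_2)^{-1}\kappa,
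$$
which is the stated identity.

**Part (b).** The model has two components, $Q_0$ and $Q_1$, with coefficients $A$ and $(B-A)/T$. Every positive definite pair with the prescribed $(l,l)$ entries can occur: split each coefficient among its constituent random effects in the proportions prescribed for endpoint $l$. Theorem 1(b) therefore applies with $K=2$, and
$$
F_l=\frac{A_{ll}}{a+b},\qquad v_l^{\rm sep}=\frac{A_{ll}}{a+b\zeta}.
$$
This gives the range of $g_l$. Letting $\zeta\downarrow0$ gives $G^{\rm exch}=1+b/a$. In the standard design, direct summation yields
$$
a+b=\frac{IT(T-2)}{6(T-1)},\qquad b=\frac{I(T-2)}{12},
$$
so $1+b/a=2T/(T+1)$.

**Part (c).** Since $w^\top Q_1w=\sum_i(\mathbf 1^\top w_i)^2$ and $\phi(Q_1)=0$, Theorem 2 gives $G^{\rm exch}=\min_{\mathcal W_0}\max(q_0,q_E)$. The minimax theorem [14] applies to a function convex in $w$ and affine in $p\in[0,1]$, so
$$
G^{\rm exch}=\max_{0\le p\le1}\min_{w\in\mathcal W_0}\{(1-p)q_0(w)+p\,q_E(w)\}.
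$$
Each sequence has the same list of sizes, so (9) applies whenever $\omega_i$ is a function of $N_i$. It gives $\phi(E)=1/\{(a+b)\bar N\}$. The expression in braces is then $(a+b)\sum_i|w_i|^2/\omega_i$, with
$$
\omega_i=\frac{N_i}{(1-p)N_i+p\bar N}.
$$
Its minimum over $\mathcal W_0$ is $(a+b)/(a\bar\omega)$, where $\bar\omega$ is the mean of the $\omega_i$. This proves the formula.

Rescale the smallest size to $1$, and let $m$ be the mean of the $\sqrt{N_i}$. Cauchy–Schwarz gives $m^2\le\bar\omega\bar N$. Averaging $(\sqrt{N_i}-1)(\sqrt M-\sqrt{N_i})\ge0$ gives
$$
(1+\sqrt M)m\ge\bar N+\sqrt M\ge2(\bar N\sqrt M)^{1/2}.
$$
Together these prove the bound. For the stated two-point distribution, $\bar N=\sqrt M$ and every inequality is an equality at $p=1/2$. ∎

## Appendix D: Proof of Theorem 4

**Part (a), upper bound.** For $0\le r<1$, let $C_r=(r^{|j-j'|})/(1-r^2)$. This is the covariance matrix of a stationary first-order autoregression with unit innovation variance. Therefore
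$$
z^\top C_r^{-1}z=r|Dz|^2+(1-r)^2|z|^2+r(1-r)(z_1^2+z_T^2). \tag{10}
$$
In a stepped wedge allocation $x_{i1}=x_{iT}=0$, so (9) gives
$$
\phi(\mathbf I\otimes C_r)=\{rt_1+(1-r)^2t_0\}^{-1}. \tag{11}
$$

Let $w\in\mathcal W_0$ have $q_E,q_0,q_1\le g$. For any $z=(z_1,\dots,z_I)$ with blocks $z_i\in\mathbb R^T$, we have $w^\top z=\sum_iy_i^\top Dz_i$. Cauchy–Schwarz then gives
$$
t_0(w^\top z)^2\le g\sum_i|z_i|^2,\qquad t_1(w^\top z)^2\le g\sum_i|Dz_i|^2 .
$$
Multiply these by $(1-r)^2$ and $r$, add, and use (10):
$$
\{rt_1+(1-r)^2t_0\}(w^\top z)^2\le g\sum_iz_i^\top C_r^{-1}z_i .
$$
Taking $z_i=C_rw_i$ and using (11) shows that $w^\top Q_rw\le g\,\phi(Q_r)$ for every $r<1$. Also $w^\top Q_1w=0$. By Theorem 2, $G^{\rm dec}\le g$. In particular, $G^{\rm dec}$ is finite.

**Part (a), lower bound.** Let $G^*=\sup_{r<1}G(E,Q_0,Q_r)\le G^{\rm dec}$. For each $r<1$, Theorem 2 supplies $w(r)\in\mathcal W$ with
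$$
q_E(w(r))\le G^*,\qquad q_0(w(r))\le G^*,\qquad
\sum_iw_i(r)^\top C_rw_i(r)\le\frac{G^*}{rt_1+(1-r)^2t_0}.
$$
The vectors $w(r)$ are bounded, so they converge to some $w\in\mathcal W$ along a sequence $r\uparrow1$. The innovation representation of the autoregression gives, for $z\in\mathbb R^T$,
$$
z^\top C_rz=\frac{(\sum_mr^{m-1}z_m)^2}{1-r^2}+\sum_{j=1}^{T-1}\Big(\sum_{m>j}r^{m-j-1}z_m\Big)^2 .
$$
Apply this to each $w_i(r)$. Boundedness of the first term forces $\mathbf 1^\top w_i=0$, so $w\in\mathcal W_0$. Passing to the limit in the second term gives $q_1(w)\le G^*$. Hence the minimum in (a) is at most $G^*$, and (a) follows.

These lists have three components, so three endpoints suffice. With equal sizes, $E$ is proportional to $Q_0$ and two suffice.

**Part (b).** With equal sizes $q_E=q_0$. The minimax theorem gives
$$
G^{\rm dec}=\max_{0\le p\le1}\min_{w\in\mathcal W_0}\{(1-p)q_0(w)+p\,q_1(w)\}.
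$$
Put $H_p=(1-p)t_0\Delta+p\,t_1\mathbf I$. In terms of the $y_i$, the objective is $\sum_iy_i^\top H_py_i$, subject to $\sum_iy_i=0$ and $\sum_iy_i^\top Dx_i=1$. As in (9), its minimum is $\psi(p)$. Being a minimum of affine functions of $p$, the function $\psi$ is concave.

To prove the bound $T/2$, use the identity
$$
\sum_ix_ix_i^\top=I^{-1}\sum_{i<i'}(X_i-X_{i'})(X_i-X_{i'})^\top .
$$
Only pairs in different sequences contribute, and sums below run over those pairs. Suppose the two clusters switch after periods $s<s'$, and put $d=s'-s\in[1,T-2]$. Up to sign, $D(X_i-X_{i'})$ equals $z=e_s-e_{s'}$. Therefore
$$
t_0=I^{-1}\sum d,\qquad t_1=I^{-1}\sum2,\qquad \psi(p)^{-1}=I^{-1}\sum z^\top H_p^{-1}z .
$$

Define $f\in\mathbb R^{T-1}$ by $f_j=\frac12-(j-s)/d$ for $s\le j\le s'$, and $f_j=0$ otherwise. With $\mu_d=2d/(d+2)$,
$$
f^\top z=1,\qquad f^\top\Delta f=\frac1{\mu_d},\qquad |f|^2=\frac{d+1}{6\mu_d}.
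$$
Cauchy–Schwarz gives
$$
z^\top H_p^{-1}z\ge\frac1{f^\top H_pf}\ge\frac{\mu_d}{(1-p)t_0+p\,t_1(T-1)/6}.
$$
Since $\mu_d\ge2d/T$ and $\mu_d\ge2/3$, we have $I^{-1}\sum\mu_d\ge\max(2t_0/T,\ t_1/3)$. Consequently
$$
\psi(p)\le(1-p)\frac T2+p\,\frac{T-1}2\le\frac T2 .
$$

The inequality $G^{\rm exch}\le G^{\rm dec}$ holds by definition. If only the first and last sequences are used, each $x_i$ is a multiple of $(0,1,\dots,1,0)^\top$. Then $b/(a+b)=(T-2)/T$, and $G^{\rm exch}=T/2$.

**Part (c).** Let $\Pi=\mathbf I_{T-1}-\mathbf 1\mathbf 1^\top/(T-1)$. In the standard design,
$$
t_1=\frac{I(T-2)}{T-1},\qquad t_0=\frac{Tt_1}6,\qquad \sum_i(Dx_i)(Dx_i)^\top=\frac{t_1}{T-2}\Pi .
$$
For $p<1$, substitute $\theta=6p/\{T(1-p)\}$. Then
$$
\psi(p)=\frac{T(T-2)}{(6+T\theta)h(\theta)},\qquad h(\theta)=\operatorname{tr}\{(\Delta+\theta\mathbf I)^{-1}\Pi\}.
$$
Continuity of $\psi$ gives (4).

The matrix $\Delta$ is tridiagonal, with diagonal entries $2$ and off-diagonal entries $-1$. Hence $\det(\Delta+\theta\mathbf I)=\sinh(Tu)/\sinh u$. Logarithmic differentiation in $\theta$ shows that $\operatorname{tr}(\Delta+\theta\mathbf I)^{-1}$ is the first term of (5). Direct substitution verifies that
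$$
\{(\Delta+\theta\mathbf I)^{-1}\mathbf 1\}_j=\frac1\theta\Big\{1-\frac{\cosh((j-T/2)u)}{\cosh(Tu/2)}\Big\}.
$$
Summing over $j$ and dividing by $T-1$ gives the second term of (5).

Next, $(\Delta^{-1})_{jm}=\min(j,m)-jm/T$. Summation gives
$$
\operatorname{tr}\Delta^{-1}=\frac{T^2-1}6,\qquad \mathbf 1^\top\Delta^{-1}\mathbf 1=\frac{T(T^2-1)}{12},
$$
$$
\operatorname{tr}\Delta^{-2}=\frac{(T^2-1)(2T^2+7)}{180},\qquad \mathbf 1^\top\Delta^{-2}\mathbf 1=\frac{T(T^4-1)}{120}.
$$
It follows that
$$
h(0)=\frac{(T-2)(T+1)}{12},\qquad h'(0)=-\frac{(T-2)(T+1)(T^2-2T+7)}{360}.
$$
Thus $\psi(0)=2T/(T+1)$, and
$$
\frac{d}{d\theta}\{(6+T\theta)h(\theta)\}\Big|_{\theta=0}=-\frac{(T-2)(T+1)(T^2-7T+7)}{60}.
$$
So $\psi'(0)<0$ for $T=3,4,5$ and $\psi'(0)>0$ for $T\ge6$. Concavity of $\psi$ proves the two assertions for finite $T$.

For $p\in[1/4,3/4]$ we have $\theta\in[2/T,18/T]$. On this interval $\coth(Tu)$ and $\tanh(Tu/2)$ differ from $1$ by $e^{-\Theta(\sqrt T)}$, and $2\sinh u=\sqrt{\theta(4+\theta)}$. Formula (5) gives, uniformly,
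$$
h(\theta)=\frac T{2\sqrt\theta}-\frac3{2\theta}+O(\sqrt T),
$$
and hence
$$
\psi(p)=2\sqrt{Tp(1-p)/6}+1-p+O(T^{-1/2}).
$$
For large $T$, the value $\psi(1/2)$ exceeds both $\psi(1/4)$ and $\psi(3/4)$. By concavity, the maximum of $\psi$ lies in this interval. The leading expression has maximum $\frac12+\sqrt{T/6+1/4}$, attained at a point tending to $1/2$. This proves the expansion. ∎

## Appendix E: Proof of Theorem 5

**Part (a).** We use the following result of Fogarty [10, Corollary 2.2], which rests on Ehrhard's inequality [15].

> Let $\xi_1,\xi_2$ be centered Gaussian vectors with $\operatorname{cov}\xi_1\preceq\operatorname{cov}\xi_2$. If $\mathcal K$ is closed and convex and $\Pr(\xi_2\in\mathcal K)\ge1/2$, then $\Pr(\xi_1\in\mathcal K)\ge\Pr(\xi_2\in\mathcal K)$.

Let $\Gamma_1\preceq\Gamma_2$ be positive definite, with $\pi(\Gamma_2)\ge1/2$. For finite $\nu$, the set
$$
\mathcal K=\big\{(\xi,z)\in\mathbb R^L\times\mathbb R^\nu:\ \delta_l+\xi_l\ge c_\alpha(\Gamma_2)_{ll}^{1/2}|z|/\sqrt\nu\ \text{ for all }l\big\}
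$$
is closed and convex. Its probability under $\mathcal N(0,\operatorname{diag}(\Gamma_2,\mathbf I_\nu))$ is $\pi(\Gamma_2)$. By the quoted result, its probability is at least as large when the covariance is $\operatorname{diag}(\Gamma_1,\mathbf I_\nu)$.

Replacing $(\Gamma_2)_{ll}$ by $(\Gamma_1)_{ll}$ in the definition of $\mathcal K$ enlarges the set. Thus $\pi(\Gamma_1)\ge\pi(\Gamma_2)$. For $\nu=\infty$, replace $|z|/\sqrt\nu$ by $1$. Applying this comparison twice to $F\preceq\Omega\preceq\Omega^{\rm sep}$ proves (a).

**Part (b).** Take $\Sigma_s$ and $\Sigma_\epsilon$ proportional to $\mathbf I_L$, so that $A=A_0\mathbf I_L$. Let $\Sigma_b=s_0\mathbf I_L+t\mathbf J_L$, where $\mathbf J_L$ is the matrix of ones and $s_0,t>0$. This model has common ICCs. Define
$$
f(s)=\phi(A_0Q_0+sQ_1)=\Big(\frac a{A_0}+\frac b{A_0+Ts}\Big)^{-1},
$$
and scale $A_0$ and $s_0$ so that $f(s_0)=1$. The function $f$ is smooth and bounded, with $f'>0$. By (3),
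$$
\Omega=\mathbf I_L+\frac{f(s_0+Lt)-1}{L}\mathbf J_L .
$$

All the separate analyses use the same weights $w$. The affine function $s\mapsto w^\top(A_0Q_0+sQ_1)w$ lies above $f$ and touches it at $s_0+t$. Hence $w^\top Q_1w=f'(s_0+t)$, and
$$
\Omega^{\rm sep}=\alpha_t\mathbf I_L+\beta_t\mathbf J_L,\qquad \beta_t=tf'(s_0+t),\qquad \alpha_t=f(s_0+t)-\beta_t=1+O(t^2).
$$

Let $t\downarrow0$ with $L=\lceil\exp(t^{-2})\rceil$. The maximum of $L$ independent standard normal variables equals $m_L+O_P((\log L)^{-1/2})$, for constants $m_L\sim\sqrt{2\log L}$ [16]. Thus $m_L=O(1/t)$. In distribution,
$$
\max_l(-\xi_l)=
\begin{cases}
m_L+O_P(t)&\text{under }\Omega,\\
m_L+\sqrt{\beta_t}\,\xi_0+O_P(t)&\text{under }\Omega^{\rm sep},
\end{cases}
$$
where $\xi_0$ is standard normal. In both cases the marginal standard errors are $1+O(t)$.

Fix $z>0$ and set every $\delta_l=c_\alpha+m_L-z\sqrt{\beta_t}$, which is positive for small $t$. Since $t/\sqrt{\beta_t}\to0$, we obtain
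$$
\pi(\Omega)\to0,\qquad \pi(\Omega^{\rm sep})\to\Pr(\xi_0<-z).
$$
Choosing $z$ and then $t$ sufficiently small completes the proof. ∎
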